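\documentclass{article}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathcal P}
\newcommand{\ainter}{a^{\mathrm{inter}}_{N,m}}
\newcommand{\aall}{a^{\mathrm{all}}_{N,m}}

\begin{document}

\title{Sharp stability limits of a platooned car-following model with intermittent communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-platoon optimal velocity model of Hui and Zhang, the sensitivity needed for linear stability at any fixed inter-platoon communication level tends to zero as the platoon size $N$ grows. We show that this benefit does not survive link outages, and we find the sharp limits that replace it. We consider identical platoons on a ring road, with no delay and a backward smoothing factor below $1/2$. A vehicle that loses its link follows its predecessor. Let $V'$ be the slope of the optimal velocity function at equilibrium. If only links between platoons can fail, the worst-case linear stability threshold tends to $V'/b_*\approx0.328V'$ as $N\to\infty$, uniformly in the number of platoons. Here $b_*$ solves an explicit equation. For Markov outages of these links we obtain the large-$N$ mean-square stability boundary in closed form. If links inside platoons can fail as well, the worst-case threshold tends to $4V'$, which is twice the threshold of vehicles that never communicate. For a fixed number of platoons, its distance from $4V'$ has exact order $N^{-2}$. Both worst-case limits are approached by explicit periodic outages of one link per platoon.
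\\\\
Keywords: CAV platoon, link outage, switched system, linear stability, lower bound
\end{abstract}

\section{Introduction}

Connected and autonomous vehicles (CAVs) can react to vehicles that their own sensors cannot see. In a platoon, this information is used to damp the disturbances that would otherwise grow into stop-and-go waves. Car-following (CF) models measure the benefit by the least sensitivity at which uniform flow is stable.

For the Optimal Velocity Model (OVM) of Bando et al.\ \cite{bando}, uniform flow is stable on all ring roads when the sensitivity $a$ exceeds $2V'$, where $V'$ is the slope of the optimal velocity function. Looking further ahead \cite{lenz} or looking behind \cite{nakayama,zhu} lowers this threshold. Hui and Zhang let every member of a platoon follow its leader \cite{hui1}, and then coupled platoons of size $N$ at several communication levels \cite{hui2}. Without delay, their criteria are
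\begin{equation}\label{static}
a>\frac{2NV'}{(N-1)^2+1}\quad\text{(no connection)},\qquad
a>\frac{2V'}{(1+2p)N}\quad\text{(connected)},
\end{equation}
where $p$ is the backward smoothing factor. Both thresholds vanish as $N\to\infty$. Each criterion assumes that the links never change state.

Wireless links do change state, and the usual response to an outage is to fall back on on-board sensing. Ploeg et al.\ \cite{ploeg} designed such a fallback for cooperative adaptive cruise control. Gong et al.\ \cite{gong} designed a controller for each link state and checked the string stability of each one. Harfouch et al.\ \cite{harfouch} treated the switching itself under dwell-time conditions. Recent work covers switched platoons under attack \cite{eslami} and stochastic delays \cite{aguilera}. These studies concern other controllers and mainly give sufficient conditions.

It is well known that switching between stable systems can cause instability. Periodic coupling, for example, can destroy second-order consensus \cite{baumann}. For a single oscillator, the most destabilizing switching law is a classical subject of absolute stability theory; see Holcman and Margaliot \cite{holcman}. The second moments of an oscillator with two-state random stiffness were studied by Bourret et al.\ \cite{bourret}. For networks with strong velocity damping, a standard change of variables gives a first-order consensus system that tolerates switching \cite{moreau,qin}. In our model this argument applies when $a\ge4V'$. We use all three ideas, and we claim neither the single-oscillator thresholds nor the sufficiency of $4V'$ as new.

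To our knowledge, no lower bound is known on the sensitivity that the multi-platoon model needs under outages. In particular, \eqref{static} leaves open whether large platoons can make up for unreliable links, and whether an unreliable link can be worse than none.

This paper answers both questions for the linearized model with no delay, $0\le p<1/2$, and the OVM as the fallback law. When only inter-platoon links fail, the worst-case threshold tends to about $0.328V'$. The main step is to show that no wave passing between large platoons does worse than a single oscillating gap, however long the ring is. The same estimate gives the large-$N$ mean-square boundary for Markov outages. When intra-platoon links can fail too, the threshold tends to $4V'$, and for a fixed number of platoons the difference is of order $V'/N^2$. The mechanism here is collective. The body of the platoon acts as a delay line, while its last vehicle repeatedly overshoots and holds the overshoot.

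Section \ref{sec2} describes the models and the link schedules. Section \ref{sec3} states and proves the stability results. Section \ref{sec4} evaluates them for concrete parameters, and Section \ref{sec5} concludes.

\section{Models for CAV platoons with unreliable links}\label{sec2}

\subsection{General assumptions}

A single-lane ring road of length $mNh$ carries $m\ge1$ platoons of $N\ge3$ vehicles each. The position of vehicle $j$ of platoon $i$ is $x_{i,j}$, with $x_{i+m,j}=x_{i,j}+mNh$. Vehicle $N$ is the leader, vehicle $1$ is the tail, and platoon $i+1$ is ahead of platoon $i$. We write $x_{i,N+1}=x_{i+1,1}$ and $K=N-1$.

Any vehicle whose link is \emph{down} obeys the OVM,
\begin{equation}\label{ovm}
\ddot x_{i,j}=a\left[V(x_{i,j+1}-x_{i,j})-\dot x_{i,j}\right].
\end{equation}
We assume that $V$ is continuously differentiable near $h$ and that $V'=V'(h)>0$.

\subsection{Single platoon: followers}

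A follower whose link to its leader is \emph{up} uses the law of \cite{hui1},
\begin{equation}\label{follower}
\ddot x_{i,j}=a\left[V\!\left(\frac{x_{i,N}-x_{i,j}}{N-j}\right)-\dot x_{i,j}\right],\qquad 1\le j\le K.
\end{equation}

\subsection{Multi-platoon: leaders}

A leader whose link to the leader ahead is up uses the connected law analysed in \cite{hui2}, with zero delay:
\begin{equation}\label{leader}
\ddot x_{i,N}=a\left[(1+p_i)V\!\left(\frac{x_{i+1,N}-x_{i,N}}{N}\right)-p_iV\!\left(\frac{x_{i,N}-x_{i-1,N}}{N}\right)-\dot x_{i,N}\right].
\end{equation}
Here $p_i=p$ if the backward link is also up, and $p_i=0$ otherwise. Throughout the paper $0\le p<1/2$ is fixed. This range includes the value $p=0.3$ used in \cite{hui2}. A leader thus has three communication levels: no connection, front connection and two-way connection.

\subsection{Link schedules and thresholds}

A \emph{schedule} gives the state of every link as a piecewise constant function of time, with finitely many changes in each bounded interval. Different links may change at different times. In an \emph{inter-platoon schedule}, all followers' links are always up. Uniform flow, with headway $h$ and speed $V(h)$, is a solution under every schedule.

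We call the model \emph{stable} under a class of schedules if, in its linearization at uniform flow, all headway and speed deviations decay exponentially, with constants that do not depend on the schedule. A schedule is \emph{destabilizing} if these deviations grow exponentially for some solution. Let $\ainter$ be the infimum of all $a_0$ such that the model is stable under all inter-platoon schedules for every $a>a_0$. Define $\aall$ in the same way with all schedules.

\section{Stability analysis}\label{sec3}

We measure time in units of $1/a$ and put
\[
b=\frac{V'}{a},\qquad \PP=\frac{d^2}{dt^2}+\frac{d}{dt}.
\]
Let $y_{i,j}$ be the deviation of $x_{i,j}$ from uniform flow. Let $\sigma_i=1$ if the forward link of leader $i$ is down, and $\sigma_i=0$ otherwise. When the tails' links are up, the tails and leaders form the closed linear system
\begin{align}
\PP y_{i,1}&=\frac bK(y_{i,N}-y_{i,1}),\label{lt}\\
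\PP y_{i,N}&=b\sigma_i(y_{i+1,1}-y_{i,N})+\frac bN(1-\sigma_i)\left[(1+p_i)\ell_i-p_i\ell_{i-1}\right],\label{ll}
\end{align}
where $\ell_i=y_{i+1,N}-y_{i,N}$.

The first result involves two quantities attached to the oscillator $\PP g+kg=0$. For $k>1/4$, the solution starting at $(g,\dot g)=(1,0)$ first reaches $g=0$ with speed
\begin{equation}\label{rho}
\rho(k)=\sqrt k\,e^{-(\pi-\phi)\cot\phi},\qquad \phi=\arccos\frac1{2\sqrt k}.
\end{equation}
This function increases from $0$ to $\infty$, so $\rho(b_*)=1$ has a unique solution, $b_*\approx3.045$. For $k>0$, let $\psi(k)$ be the value at the first turning point of the solution starting at $(0,1)$. As $k\to0$, this solution tends to $1-e^{-t}$ and $\psi(k)\to1$.

\begin{theorem}\label{thm1}
For inter-platoon schedules the following statements hold.
\begin{enumerate}
\item[(i)] If $bN/K>1/4$ and $\rho(bN/K)\,\psi(b/K)>1$, there is a periodic schedule that is destabilizing for every $m$.
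\item[(ii)] For every $b_1<b_*$ there is $N_0=N_0(b_1,p)$ such that the model is stable under all inter-platoon schedules whenever $N\ge N_0$, $0<b\le b_1$ and $m\ge1$.
\end{enumerate}
Consequently $\ainter\to V'/b_*\approx0.328V'$ as $N\to\infty$, uniformly in $m$.
\end{theorem}

\begin{proof}
For (i), give all platoons the same link state $\sigma$ and the same deviations. Then $\ell_i=0$. By \eqref{lt} and \eqref{ll}, the deviation $g=y_{i,1}-y_{i,N}$ of the gap between platoons satisfies
\[
\PP g+b\left(\sigma+\frac1K\right)g=0.
\]
Start at $(g,\dot g)=(1,0)$. Keep the link down until $g=0$, and then keep it up until $\dot g=0$. The state is now $(-\rho(bN/K)\psi(b/K),\,0)$. Repeating these two durations periodically proves (i). For fixed $b>b_*$ the product tends to $\rho(b)>1$, so the limit of $\ainter$ follows from (i) and (ii).

We prove (ii) in three steps, and may assume $b_1>1/4$. The positive constants $c$ and $C$ may change from line to line, but depend only on $b_1$ and $p$.

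\medskip\noindent\emph{Step 1: a Lyapunov function for one gap.}
We construct a continuous function $E(g,v)$ that is positive off the origin, homogeneous of degree two, and $C^1$ on each of finitely many closed sectors covering the plane. On each sector, and for all $k\in[0,b_1]$, it will satisfy
\begin{equation}\label{Eprop}
v\,\partial_gE-(v+kg)\,\partial_vE\le-c(v^2+kg^2),\qquad |\partial_vE-g|\le C|v|.
\end{equation}
In this step a dot denotes the derivative along $\dot g=v$, $\dot v=-v-kg$.

Fix $b'\in(b_1,b_*)$. In the quadrant $g\ge0\ge v$, let $B(g,v)$ be the speed with which the solution of $\PP g+b'g=0$ starting at $(g,v)$ first reaches $g=0$. The crossing is transversal, so $B$ is smooth and positive off the origin. It is homogeneous of degree one, with $B(0,v)=|v|$ and $B(g,0)=\rho(b')g<g$ for $g>0$. Since $B$ is constant along these solutions, $v\,\partial_gB=(v+b'g)\,\partial_vB$. Combining this with Euler's identity $g\,\partial_gB+v\,\partial_vB=B$ gives
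\[
\partial_vB=\frac{vB}{q},\qquad q=v^2+gv+b'g^2>0.
\]
Hence
\[
\frac{d}{dt}\frac{B^2}{2}=-(b'-k)\,|gv|\,\frac{B^2}{q}\le-c|gv|.
\]

Put $w=g+v$, so that $\dot w=-kg$. Define $E_0=w^2/2$ where $gv\ge0$, and $E_0=\max(B,w)^2/2$ where $g\ge0\ge v$. Extend it by $E_0(-g,-v)=E_0(g,v)$. The boundary values of $B$ show that $E_0$ is continuous and equals $w^2/2$ in a cone around the axis $v=0$. As $w-B$ is strictly increasing in $v$, a single ray separates $w>B$ from $w<B$.

On every sector we have $\dot E_0\le-ck|gv|$. Where $gv\ge0$, this holds because $gw\ge|gv|$. Where $w\ge B$, it holds because $B\ge c|v|$. Where $B\ge w$, it follows from the last display.

The form $Q=(w^2+v^2)/2$ satisfies $\dot Q=-v^2-kg^2-2kgv$. Therefore $E=(E_0+\theta Q)/(1+\theta)$ satisfies the first inequality of \eqref{Eprop} for small $\theta>0$. The second inequality is immediate in the cone around $v=0$. Outside that cone it follows from homogeneity, since $|g|\le C|v|$ there.

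Along a Lipschitz curve, the derivative of $E$ is given at almost every time by the gradient on one of the closed sectors containing the current point. We may therefore use \eqref{Eprop} as if $E$ were smooth.

\medskip\noindent\emph{Step 2: the ring in suitable variables.}
Put $\epsilon=b/N$, write $(\Delta f)_i=f_{i+1}-f_i$, and define
\[
D_i=y_{i+1,1}-y_{i,1},\qquad g_i=y_{i+1,1}-y_{i,N}-\frac{D_i}N,\qquad X=\Delta D.
\]
Thus $g_i$ is the amount by which the gap ahead of leader $i$ exceeds the mean headway of platoon $i$. We have
\[
y_{i,N}-y_{i,1}=\frac KND_i-g_i,\qquad \ell_i=D_{i+1}-(\Delta g)_i-\frac{X_i}N.
\]
Equation \eqref{lt} becomes $\PP y_{i,1}=\epsilon(D_i-\frac NKg_i)$. When $\sigma_i=1$, equation \eqref{ll} becomes $\PP y_{i,N}=bg_i+\epsilon D_i$. Substituting these expressions, and the formula for $\ell_i$ when $\sigma_i=0$, we obtain
\begin{align}
\PP D&=\epsilon\left(X-\frac NK\Delta g\right),\label{eqD}\\
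\PP g_i&=-b\sigma_ig_i+\epsilon\left(F_i+\sigma_iR_i+\frac{R_i'}{N}\right),\label{eqg}
\end{align}
where
\[
F_i=-g_i+p_i(g_{i+1}+g_{i-1}-X_i-2g_i),\qquad R_i=X_i-g_{i+1}-F_i.
\]
The remainder $R_i'$ is a linear combination of $X_{i-1},X_i,g_i,g_{i+1}$ with bounded coefficients. With Euclidean norms on $\mathbb R^m$ and $Z=\|X\|+\|g\|$, each of $\|F\|$, $\|R\|$ and $\|R'\|$ is at most $CZ$.

\medskip\noindent\emph{Step 3: an estimate that is uniform in $m$.}
Let $u=\dot D$ and $v=\dot g$, and set
\[
\mathcal V=\frac12\|D+u\|^2+\frac12\|u\|^2+2\sum_iE(g_i,v_i),\qquad
Y^2=\|u\|^2+\|v\|^2+b\sum_i\sigma_ig_i^2.
\]
The first two terms of $\mathcal V$ have derivative $\langle D+2u,\PP D\rangle-\|u\|^2$. On a ring,
\[
\langle D,X\rangle=-\frac12\|X\|^2,\qquad |\langle D,\Delta g\rangle|\le\|X\|\|g\|.
\]
The inequality $g(A-2g)\le A^2/8$, applied to each component, gives
\[
\langle g,F\rangle\le-\|g\|^2+\frac p8(\|X\|+2\|g\|)^2.
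\]
We apply \eqref{Eprop} with $k=b\sigma_i$. Of its second inequality we need only
\begin{equation}\label{weak}
|\partial_vE(g_i,v_i)-g_i|\le C(|v_i|+\sigma_i|g_i|).
\end{equation}
Equations \eqref{eqD} and \eqref{eqg} then give
\[
\dot{\mathcal V}\le-cY^2+\epsilon\,\Phi+C\epsilon\left(\|u\|+\|v\|+\|(\sigma_ig_i)_i\|\right)Z+\frac{C\epsilon}NZ^2,
\]
where
\begin{align*}
\Phi&=-\frac12\|X\|^2+\|X\|\|g\|-2\|g\|^2+\frac p4(\|X\|+2\|g\|)^2\\
&=-\frac38(\|X\|-2\|g\|)^2-\frac{1-2p}8(\|X\|+2\|g\|)^2\le-\frac{1-2p}8Z^2.
\end{align*}
Since $\epsilon=b/N$ and $b\le b_1$, the third term in the bound for $\dot{\mathcal V}$ is at most $CN^{-1/2}\,Y\sqrt\epsilon\,Z$. Thus, for $N\ge N_0(b_1,p)$,
\[
\dot{\mathcal V}\le-c(Y^2+\epsilon Z^2).
\]

Because $\sum_iD_i=0$, we have $\|D\|\le m\|X\|$. So $\mathcal V$ decays exponentially, and with it the right-hand sides of \eqref{lt} and \eqref{ll}. The speed deviations of tails and leaders therefore decay. For every other follower, $y_{i,N}-y_{i,j}$ is a damped oscillator with constant stiffness $b/(N-j)$, forced by $\PP y_{i,N}$. It decays as well, which proves (ii).
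\end{proof}

Random outages also impose a limit. Suppose that the $\sigma_i$ are independent two-state Markov chains. A link fails at rate $\lambda>0$ and recovers at rate $\nu>0$, with both rates given in physical time. The backward links follow any prescribed schedule, and the followers' links stay up.

\begin{theorem}\label{thm2}
Fix $a$, $V'$, $\lambda$, $\nu$ and $p$. For all sufficiently large $N$, with a bound that does not depend on $m$, the linearized model is exponentially stable in mean square if
\begin{equation}\label{markov}
(a+\lambda+\nu)(2a+\lambda+\nu)>\nu V'.
\end{equation}
If the opposite strict inequality holds, then for all such $N$ and all $m$ the mean square of the headway and speed deviations grows exponentially for some initial state.
\end{theorem}

\begin{proof}
Rescale the rates by $1/a$, and put
\[
\Lambda=\lambda+\nu,\qquad \delta=\frac{1+\Lambda}{2b}-\frac{\nu}{2(2+\Lambda)}.
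\]
Then \eqref{markov} says that $\delta>0$. Let $\mathcal A$ be the generator of the Markov process $(g,v,\sigma)$ with $\dot g=v$ and $\dot v=-v-b\sigma g$. With $Q=g^2/2+gv+v^2$ as before, define
\[
E_\sigma=\frac{1+\lambda}2g^2+(1-\sigma)gv+\frac{\nu+2-2\sigma}{2(2+\Lambda)}v^2+\delta Q.
\]
Comparing the coefficients of $g^2$, $gv$ and $v^2$ for $\sigma=0$ and for $\sigma=1$ gives
\begin{equation}\label{gen}
\mathcal AE_\sigma=-\delta(v^2+b\sigma g^2).
\end{equation}

Suppose $\delta>0$. Both forms $E_\sigma$ are positive definite, because $(1+\lambda)(2+\nu)>2+\Lambda$. Moreover, $E_\sigma/(1+\delta)$ satisfies \eqref{weak}. We use $E_{\sigma_i}/(1+\delta)$ in place of $E$ in Step 3 of the previous proof, and the generator of the whole ring in place of the time derivative. The constants now depend on the fixed parameters, but not on $N$ or $m$. Dynkin's formula shows that $\mathbb E\mathcal V$ decays exponentially. The remaining deviations decay in mean square by the same argument as before.

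Suppose $\delta<0$. We have $\mathcal A(\sigma g^2)=2\sigma gv+\lambda(1-\sigma)g^2-\nu\sigma g^2$. By \eqref{gen}, for small $\theta>0$ the form $\tilde E_\sigma=E_\sigma+\theta\sigma g^2$ satisfies $\mathcal A\tilde E_\sigma\ge c(g^2+v^2)$. Also $\tilde E_\sigma(0,1)\ge(1+\Lambda)/(2b)>0$. Put
\[
\mathcal W=\sum_i\tilde E_{\sigma_i}(g_i,v_i)-\frac12\|D+u\|^2-\frac12\|u\|^2.
\]
By \eqref{eqD} and \eqref{eqg}, the generator of the ring applied to $\mathcal W$ is at least
\[
c(\|g\|^2+\|v\|^2)-C\epsilon(\|g\|^2+\|v\|^2+\|D\|^2+\|u\|^2).
\]
On the other hand, $\mathcal W\le C(\|g\|^2+\|v\|^2)-c(\|D\|^2+\|u\|^2)$. Choose first $\mu>0$ small and then $N$ large. The generator applied to $\mathcal W$ is then at least $\mu\mathcal W$, so $\mathbb E\mathcal W(t)\ge e^{\mu t}\,\mathbb E\mathcal W(0)$. The initial state $D=u=g=0$, $v_i=1$ has $\mathcal W(0)>0$.
\end{proof}

\begin{remark}
Some pair of rates reverses \eqref{markov} exactly when $a<(3-2\sqrt2)V'\approx0.172V'$. To see this, let $\lambda\to0$ and maximize $\nu a/((a+\nu)(2a+\nu))$, which gives $\nu=\sqrt2a$. In this range, arbitrarily rare outages destabilize all sufficiently large platoons in mean square.
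\end{remark}

We now allow the links inside platoons to fail.

\begin{theorem}\label{thm3}
There is an absolute constant $N_1\ge1000$ for which the following statements hold.
\begin{enumerate}
\item[(i)] Let $N\ge N_1$ and $2V'\le a\le4V'/(1+10^6N^{-2})$. Then there is a periodic schedule that is destabilizing for every $m$. In this schedule only the tails' links change state, and all other links stay down.
\item[(ii)] For all $N\ge3$ and $m\ge1$, the model is stable under all schedules if $a\ge4V'/\bigl(1+1/(50m^2N^2)\bigr)$.
\end{enumerate}
Consequently $\aall\to4V'$ as $N\to\infty$, uniformly in $m$. For each fixed $m$, $4V'-\aall=\Theta(V'/N^2)$.
\end{theorem}

\begin{proof}
We begin with (i), where $C$ and all implied constants are absolute. Write $b=1/4+\omega^2$, so that $500/N\le\omega\le1/2$, and put
\[
T=\frac{3\pi}{2\omega}\le\frac N{100},\qquad H=\frac{2K}{3b}\ge\frac{4K}3,\qquad \kappa=e^{-N/100}.
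\]
In particular $T\le H/8$. For $j=0,1,\dots$, every tail's link is down on $[jH,jH+T)$ and up on $[jH+T,(j+1)H)$.

We give all platoons the same deviations. Let $y$, $L$ and $u$ be the deviations of the tail, the leader, and the vehicle just ahead of the tail. Then
\begin{equation}\label{pair}
\PP L=b(y-L),\qquad
\PP y=\begin{cases}b(u-y)&\text{when the link is down},\\ b(L-y)/K&\text{when the link is up}.\end{cases}
\end{equation}

\medskip\noindent\emph{Step 1: the platoon as a delay line.}
The impulse response of one OVM vehicle is $G(t)=be^{-t/2}\sin(\omega t)/\omega$ for $t\ge0$. Its Laplace transform is $\hat G(s)=b/(s^2+s+b)$. We prescribe the history of the tail by $y=-1$ for $t\le-H$ and $y=1$ on $(-H,0]$, with $\dot y(0)=0$. The other vehicles start in the state that this history produces. At all times we then have
\[
L=G*y,\qquad u=\Gamma*y,
\]
where $\Gamma$ is the $K$-fold convolution of $G$ and $\int\Gamma=1$. We claim that
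\begin{equation}\label{kernel}
\int|\Gamma|\le C\sqrt N,\qquad \int_{t\notin[5H/4,\,7H/4]}|\Gamma(t)|\,dt\le C\kappa.
\end{equation}

Let $|\mu|\le1/10$, $s=-\mu+i\xi$ and $x=\xi^2-\mu^2$. Then
\[
|s^2+s+b|^2=(b-\mu-x)^2+(1-2\mu)^2(x+\mu^2).
\]
For $x\le0$ this is at least $(b-\mu)^2$. For $x\ge0$, the inequality $2b\le1$ shows that it is at least $(b-\mu)^2+(x-\mu(1-2\mu))^2$. Hence $|\hat G(s)|\le(1-\mu/b)^{-1}$. Since $|G(t)|\le te^{-t/2}$, Plancherel's theorem gives
\[
\|e^{\mu t}\Gamma\|_{L^2}\le C(1-\mu/b)^{-K}.
\]
We now use the Cauchy--Schwarz inequality three times. With $\mu=b/7$, the integral of $|\Gamma|$ over $t>7H/4$ is at most $C(7/6)^Ke^{-K/6}$. With $\mu=-b/5$, the integral over $t<5H/4$ is at most $C(5/6)^Ke^{K/6}$. Both $1/6-\ln(7/6)$ and $\ln(6/5)-1/6$ exceed $1/100$. With $\mu=0$, the integral over the remaining interval is at most $C\sqrt N$. This proves \eqref{kernel}.

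\medskip\noindent\emph{Step 2: one outage.}
Define
\[
\zeta=\frac{K(y+\dot y)+L+\dot L}{N}.
\]
While the link is up, $\PP(Ky+L)=0$, so $\zeta$ is constant. The difference $y-L$ is then an oscillator with stiffness $bN/K\in(1/4,1]$. Thus $(y-\zeta,\dot y,L-\zeta,\dot L)$ is bounded by $C(1+t)e^{-t/2}$ times its initial size, where $t$ is the time since the link came up.

While the link is down, the propagator of \eqref{pair} is bounded by $C(1+t)^3e^{-t/2}$. A bounded change in the initial state or in $u$ therefore changes the solution by at most a constant multiple of its size.

Consider an ideal outage, in which $y=L=1$ and $\dot y=\dot L=0$ initially, and $u\equiv0$. Solving \eqref{pair} by Laplace transform gives
\[
y(t)=e^{-t/2}\left(\cos\omega t+\frac{\sin\omega t}{2\omega}\right),\qquad \zeta=y+\dot y+\frac bN\,(y*y),
\]
where this convolution is over $[0,t]$. At $\omega T=3\pi/2$ we obtain $\zeta(T)=-\eta$, with
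\begin{equation}\label{eta}
\eta=e^{-T/2}\left[\frac{1/2-b}{\omega}+\frac bN\left(\frac{1+T}{2\omega}+\frac1{8\omega^3}\right)\right]\ge\frac{e^{-T/2}}N\ge\frac{\sqrt\kappa}N.
\end{equation}
Here we used $1/4\le b\le1/2$, $\omega\le1/2$ and $T\ge3\pi$. By linearity, an ideal outage that starts at rest at level $\alpha$, with $u\equiv\beta$, ends with $\zeta=\beta+\eta(\beta-\alpha)$.

\medskip\noindent\emph{Step 3: the overshoots accumulate.}
For $j\ge0$, let $\zeta_j$ be the value of $\zeta$ during the up phase of period $j$. Put $\zeta_{-2}=-1$ and $\zeta_{-1}=1$, and let
\[
M_j=|\zeta_j|+|\zeta_{j-1}|,\qquad I_j=[jH+H/4,\,(j+1)H].
\]
For a suitable absolute constant $A\ge1$ and all large $N$, we prove the following by induction on $j\ge-1$:
\begin{enumerate}
\item[(a)] $\zeta_j\zeta_{j-1}<0$, and $|y|\le AM_j$ on $(-\infty,(j+1)H]$;
\item[(b)] $|y-\zeta_j|\le\kappa M_j$ on $I_j$, and $|y-\zeta_{j-1}|\le\kappa M_j$ on $I_{j-1}$;
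\item[(c)] at time $(j+1)H$, each of $y-\zeta_j$, $\dot y$, $L-\zeta_j$ and $\dot L$ has modulus at most $\kappa M_j$.
\end{enumerate}
They hold for $j=-1$ by the choice of history, since $L(0)-1$ and $\dot L(0)$ are $O(He^{-H/2})$.

Assume that they hold for $j-1$. Write $M=M_{j-1}$, and let $y_{\max}$ be the maximum of $|y|$ on $[jH,jH+T]$. If $t$ lies in this interval and $s\in[5H/4,7H/4]$, then $t-s\in I_{j-2}$. By \eqref{kernel}, (a) and (b),
\[
|u(t)-\zeta_{j-2}|\le C\sqrt N\,\kappa\,(AM+y_{\max}).
\]
By (c) and Step 2, the state $(y,\dot y,L,\dot L)$ stays within $C\sqrt N\kappa(AM+y_{\max})$ of the ideal outage with $\alpha=\zeta_{j-1}$ and $\beta=\zeta_{j-2}$. The ideal state is bounded by $CM$. For large $N$ we can absorb the term in $y_{\max}$ and conclude that the actual state is bounded by $CM$, with $C$ independent of $A$. It follows that
\[
\zeta_j=\zeta_{j-2}+\eta(\zeta_{j-2}-\zeta_{j-1})+O(A\sqrt N\kappa M).
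\]
By \eqref{eta}, the error is at most $\eta M/2$ for large $N$. The number $\zeta_{j-2}-\zeta_{j-1}$ has modulus $M$ and the sign of $\zeta_{j-2}$. So $\zeta_j$ has the sign of $\zeta_{j-2}$, and
\begin{equation}\label{growth}
M_j\ge(1+\eta/2)M_{j-1}.
\end{equation}

During the up phase, Step 2 again bounds $|y|$ by $CM$, with $C$ independent of $A$. We take $A$ larger than these two constants, which proves (a). On $I_j$ the link has been up for a time of at least $H/8$. The distance from rest at level $\zeta_j$ is therefore at most $C(1+H)e^{-H/16}M\le\kappa M$. Together with $M_j\ge M$, this proves (b) and (c).

By \eqref{growth}, $|\zeta_j-\zeta_{j-1}|$ grows exponentially. By \eqref{pair}, $\dot\zeta$ is a bounded linear combination of headway deviations. The headway deviations thus grow exponentially, which proves (i).

\medskip
We turn to (ii), and put $n=mN$. Now let $y\in\mathbb R^n$ be the vector of all deviations. Under any schedule the linearized model is
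\[
\PP y=b\,(S(t)y-y),
\]
where $S(t)$ has nonnegative entries and unit row sums. For a connected leader, nonnegativity holds because $1+2p\le N$. Label the vehicles $j=0,1,\dots,n$ by the number of places they are behind a fixed leader, so that labels $0$ and $n$ denote the same vehicle. At every time, each vehicle $j\ge1$ gives weight at least $1/k$ to vehicle $j-k$ for some $1\le k\le j$.

\medskip\noindent\emph{Step 4: a temporary maximum principle.}
First suppose $b>1/4$. The hypothesis gives $b=1/4+\omega^2$ with $0<\omega\le\pi/(44n)$. Put $\tau=10n$ and
\[
r(t)=\frac12-\omega\cot\omega(\tau+t),\qquad 0\le t\le12n.
\]
Then $0.45\le r\le1/2$ and $\dot r=r^2-r+b$. In terms of $z=y+\dot y/r$, the model becomes
\begin{equation}\label{coop}
\dot y=r(z-y),\qquad \dot z=\frac br\,(Sy-z).
\end{equation}
Both rates $r$ and $b/r$ lie in $[1/3,1]$. Each variable in \eqref{coop} moves towards a convex combination of the variables. So the smallest interval containing all the $y_j$ and $z_j$ cannot expand on $[0,12n]$.

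By an affine change of $y$, we may assume that this interval is initially $[0,1]$ and that $y_0(0)\ge1/2$. The functions $\bar y_j=e^ty_j$ and $\bar z_j=e^tz_j$ are nondecreasing, with
\[
\dot{\bar y}_j\ge\frac13\bar z_j,\qquad \dot{\bar z}_j\ge\frac13(S\bar y)_j.
\]
We claim that $\bar y_j(t)\ge9^{-j}/2$ for $t\ge2j$. This holds for $j=0$. If it holds for all smaller labels, then $9^{k-1}\ge k$ gives $(S\bar y)_j\ge9^{1-j}/2$ for $t\ge2j-2$. Hence $\bar z_j\ge9^{1-j}/6$ for $t\ge2j-1$, and the claim follows.

At time $2n$, all variables are therefore at least $(9e^2)^{-n}/2\ge e^{-5n}$. Throughout $[2n,12n]$ they lie in $J=[e^{-5n},1]$.

\medskip\noindent\emph{Step 5: restarting the argument.}
To repeat Step 4, we must reset $r$ to $r_0=r(0)$ at time $12n$. Let $f$ be either $y_j-e^{-5n}$ or $1-y_j$. On $[2n,12n]$ we have $0\le f\le1$ and $\PP f+bf\ge0$. So $\chi(s)=e^{s/2}f(2n+s)$ satisfies $\ddot\chi+\omega^2\chi\ge0$ on $[0,\tau]$. Multiplying by $\sin\omega s$ and integrating gives
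\[
\dot\chi(\tau)\sin\omega\tau-\omega\chi(\tau)\cos\omega\tau\ge-\omega\chi(0)\ge-\omega.
\]
Since $r_0=1/2-\omega\cot\omega\tau$, this means that at time $12n$
\[
f+\frac{\dot f}{r_0}\ge-\frac{\omega\,e^{-\tau/2}}{r_0\sin\omega\tau}\ge-\frac{\pi e^{-5n}}{2r_0\tau}\ge-\frac14e^{-5n}.
\]
Thus every $y_j+\dot y_j/r_0$ lies within $e^{-5n}/4$ of $J$. Over each period of length $12n$, the range of the numbers $y_j$ and $y_j+\dot y_j/r_0$ shrinks at least by the factor $1-e^{-5n}/2$. This proves stability for $b>1/4$.

For $b\le1/4$, take $z=y+2\dot y$. Then \eqref{coop} holds for all times, with both rates equal to $1/2$ and with $S$ replaced by $4bS+(1-4b)I$. Step 4 gives the contraction factor $1-(4b)^ne^{-5n}$ over each period of length $2n$, and no reset is needed.

Finally, for $N\ge N_1$, parts (i) and (ii) give
\[
\frac{4V'}{1+10^6N^{-2}}\le\aall\le\frac{4V'}{1+1/(50m^2N^2)},
\]
from which the last two assertions follow.
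\end{proof}

\begin{remark}
For $a>2V'$, both link configurations used in Theorem \ref{thm3}(i) are stable when held fixed. One is the OVM. In the other, the tails and leaders obey the no-connection model of \cite{hui2}, and the remaining vehicles form stable chains behind the leaders. The instability is caused entirely by the switching.
\end{remark}

\begin{remark}
The schedules in Theorems \ref{thm1}(i) and \ref{thm3}(i) are periodic and have a Floquet multiplier outside the unit circle. Uniform flow is therefore also unstable in the nonlinear model. Acceleration limits or emergency braking that are inactive near uniform flow, as in the simulations of \cite{hui2}, do not change this.
\end{remark}

\section{Numerical examples}\label{sec4}

The numbers in this section come from closed formulas and involve no simulation. We use the optimal velocity function and headway of \cite{hui2}, for which $V'=\pi/3$~s$^{-1}$.

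\subsection{Periodic inter-platoon outages}

Let $t_{\rm down}$ and $t_{\rm up}$ be the two durations in the proof of Theorem \ref{thm1}(i), in physical time. Along solutions of $\PP g+kg=0$, the quantity $\dot g^2+g\dot g+kg^2$ decays exactly like $e^{-t}$ in scaled time. The growth factor per period is therefore
\[
\rho(bN/K)\,\psi(b/K)=\sqrt N\,e^{-a(t_{\rm down}+t_{\rm up})/2}.
\]
Table \ref{tab} takes $a=0.2V'\approx0.209$~s$^{-1}$. For each listed size, \eqref{static} shows that all three fixed communication levels are stable. Alternating between connection and no connection is unstable, already for $N=12$.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\hline
$N$ & no-connection threshold & $t_{\rm down}$ (s) & $t_{\rm up}$ (s) & growth factor\\
\hline
12 & $0.197V'$ & 3.74 & 7.76 & 1.04\\
21 & $0.105V'$ & 3.82 & 9.55 & 1.13\\
51 & $0.041V'$ & 3.89 & 12.72 & 1.25\\
\hline
\end{tabular}
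\caption{Destabilizing inter-platoon schedules for $a=0.2V'$. The growth factor tends to $\rho(5)\approx1.48$ as $N\to\infty$.}
\label{tab}
\end{table}

\subsection{Random inter-platoon outages}

Suppose that a link stays up for $100$~s and down for $4$~s on average. The boundary in \eqref{markov} is then $a\approx0.173$~s$^{-1}$. Below this value, all sufficiently large platoons are unstable in mean square, although their links are available about $96\%$ of the time.

The value $a=0.6$~s$^{-1}$ used in \cite{hui2} exceeds $V'/b_*\approx0.344$~s$^{-1}$. By Theorem \ref{thm1}(ii), at that sensitivity sufficiently large platoons tolerate every inter-platoon schedule.

\section{Conclusions}\label{sec5}

We have determined how far large platoons can lower the linear stability threshold of the multi-platoon OVM when links fail and vehicles fall back on predecessor following. With zero delay and $p<1/2$, the worst-case threshold has three different limits as $N\to\infty$. It tends to $0$ for the fixed communication levels of \cite{hui2}. It tends to about $0.328V'$ if inter-platoon links may switch, and to $4V'$ if all links may switch.

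These limits support the recommendation in \cite{hui2} to give priority to communication inside platoons. They also qualify its conclusion that inter-platoon links matter less for large platoons. A reliable link adds little, but an intermittent link puts a positive floor under the threshold, and no such floor exists when the link is absent.

Several questions remain open. Our proof of Theorem \ref{thm3}(i) needs very large platoons, and we do not know the smallest $N$ for which $\aall>2V'$. We also do not know whether $4V'-\aall$ is of order $V'/N^2$ uniformly in $m$. Further extensions include $p\ge1/2$, outages combined with delays, stability under large disturbances, and fallback laws that avoid these limits.

\end{document}
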